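# Aster: An Untrained Protocol That Nearly Matches the Best Synchronization Scheme in Hierarchical Federated Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical federated learning is run by a synchronization scheme, which sets how often each edge and the cloud aggregate. Recent systems learn this scheme from hundreds of complete training runs. We show that the search can be avoided in least-squares regression with arbitrary non-IID features, a shared model with an isotropic prior, and label noise of known variance. The benchmark is the best scheme for the given instance that uses $K$ cloud rounds, $E$ rounds per edge and $S$ steps per device, with time-varying frequencies and step sizes at most the inverse smoothness. Our protocol, *Aster*, has expected squared parameter error at most $1+\epsilon$ times the benchmark, plus $\delta$ times the initial error. It uses only $\tilde O(\sqrt{K/\epsilon})$ cloud rounds, $\tilde O(\sqrt{E/\epsilon})$ edge rounds and $\tilde O(\sqrt{S/\epsilon})$ local gradient passes, where $\tilde O$ hides logarithms of $1/\epsilon$ and $1/\delta$. A one-stage version exceeds the best test error by at most $\epsilon$ times the initial test error, for all test distributions at once. For Gaussian models and noise, both guarantees extend to arbitrary feedback policies over finitely many full-batch schemes, with one extra additive term. With larger budgets, including $\tilde O(K\sqrt{M/\epsilon})$ cloud rounds on $M$ edges, they hold against every $K$-round linear protocol that is bounded by a constant on all designs. For the test-error guarantee, both cloud-round counts are optimal among linear protocols up to logarithms.

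## 1 Introduction

Federated learning (FL) [1] trains one model on data that remain on many devices. Hierarchical FL (HFL) [2] groups the devices under edge servers, so that most aggregation happens locally. Its *synchronization scheme* states, for every cloud round and every edge, how many local steps precede an edge aggregation and how many edge aggregations precede the next cloud aggregation.

Good schemes depend on the deployment, so their design has been handed to learning agents [3], [4]. Arena, by Qi *et al.* [3], trains such an agent for 700 to 1500 complete HFL runs. Its convergence theorem bounds the progress of one round, but does not compare one scheme with another. Two questions therefore remain. How good can the best scheme be on a given deployment? Can that accuracy be reached without searching for the scheme?

Worst-case complexity does not answer these questions, because an agent is trained to exploit the instance at hand. An instance-wise answer faces three obstacles. First, there are exponentially many schemes, and their updates do not commute. Second, with noisy labels the devices have different minimizers, so more local work can help or hurt. Third, the agent observes the models and the test accuracy, and can adapt to both.

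We overcome these obstacles for linear regression with *Aster*, **A**nnealed **S**ynchroniza**T**ion without l**E**a**R**ning. The key observation is that a limited budget makes every scheme insensitive to small disagreements between edges and between devices. Hence no scheme can do much better than the best linear estimator in a fictitious model that contains such disagreements. That estimator solves a well-conditioned problem, and *Aster* solves a sequence of these problems while shrinking the disagreement. *Aster* keeps the topology and sends only model-sized vectors, but it replaces plain averaging by other linear combinations.

All results assume squared loss, a shared model with an isotropic prior, known noise levels, and schemes whose step sizes are at most the inverse smoothness. The features are arbitrary. Our contributions are the following.

- We give an explicit error floor for all schemes within a budget, on each instance. *Aster* attains it within a factor $1+\epsilon$ and an additive term that decays geometrically. Each of its stages uses about the square root of each resource (Theorem 1). No condition number, dimension or heterogeneity parameter enters the cost.
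- For Gaussian models and noise, we extend the comparison to policies that choose among finitely many full-batch schemes with full knowledge of the data and the true model. The extra term depends on the logarithm of the number of schemes (Theorem 2).
- We extend the comparison from frequency schemes to all linear protocols that stay bounded on every design, at a cost linear in their depth and polynomial in the number of edges and devices (Theorem 3).
- Among linear protocols, we prove that all three square roots are necessary. For the test-error guarantee, the cloud-round counts are tight in $K$, $M$ and $\epsilon$ up to logarithms (Theorem 4).

Section 2 gives the background and motivation. Section 3 presents *Aster* and its analysis, and Section 4 evaluates it against stronger benchmarks. Section 5 discusses related work and Section 6 concludes.

## 2 Background and Motivation

This section fixes the model and identifies the property that all schemes share.

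### 2.1 Hierarchical Federated Learning

There are $M$ edges. Edge $j$ serves a set $\mathcal N_j$ of $N_j$ devices. When $i$ and $j$ occur together, $j$ is the edge of device $i$. Device $i$ has a weight $p_i>0$, with $\sum_i p_i=1$, and we put $p_j^e=\sum_{i\in\mathcal N_j}p_i$. It holds a fixed matrix $X_i$ with $d$ columns, and labels

$$y_i=X_iw+\xi_i. \tag{1}$$

The vectors $w,\xi_1,\xi_2,\dots$ are centered and mutually uncorrelated, with $\operatorname{Cov}(w)=I$ and $\operatorname{Cov}(\xi_i)=\sigma_i^2I$. The collection $(X_i)$ is the *design*. Its rows may be any feature vectors, such as kernel features, and different devices may see unrelated parts of the input space.

The local loss is $\frac12\|X_ix-y_i\|^2$, with Hessian $H_i=X_i^\top X_i$. We rescale each device's data so that $\|X_i\|\le1$. Step sizes in $[0,1]$ then correspond to step sizes at most the inverse smoothness bound.

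A *scheme* starts from the model $0$. In cloud round $k$, edge $j$ runs $\gamma_{2,k}^j\ge0$ edge rounds. In each of them, device $i$ takes $\gamma_{1,k}^i\ge0$ gradient steps of size $\eta_{i,k}$ from the edge model, and the edge averages with weights $p_i/p_j^e$. The cloud then averages with weights $p_j^e$. This includes the action space of [3]. A scheme is *within the budget* $(K,E_j,S_i)$ if it has at most $K$ cloud rounds and

$$\sum_k\gamma_{2,k}^j\le E_j,\qquad \sum_k\gamma_{1,k}^i\gamma_{2,k}^j\le S_i .$$

A scheme may be chosen with full knowledge of the design, the noise levels and the test distribution. Choices that also depend on the labels are treated in Section 4.2.

The *error matrix* of an output $\hat w$ is $C(\hat w)=\mathbb E(\hat w-w)(\hat w-w)^\top$. The parameter error is $\operatorname{tr}C$. If the test features have second moment $\Sigma$, the excess test error is $\mathbb E\|\hat w-w\|_\Sigma^2=\operatorname{tr}(\Sigma C)$. The initial model has $C=I$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, and $\|C\|_{(k)}=\sum_{l\le k}\lambda_l(C)$ for positive semidefinite $C$.

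### 2.2 Why the Best Scheme Depends on the Instance

Suppose that every $H_i$ equals $hI$ for a tiny $h$, and that labels are noiseless. One cloud round with many more than $1/h$ local steps is almost exact. In contrast, $K$ rounds of single steps leave at least a fraction $(1-h)^{2K}$ of the error.

Now take $d=1$ and two equally weighted edges, with features $1$ and $h$ and noise level $\sigma$. Solving both local problems and averaging gives error $\sigma^2(1+h^{-2})/4$. Leaving the second edge idle gives error at most $4^{-K}+\sigma^2$.

Thus long local training is necessary on one instance and harmful on another. A single design can contain both effects in different directions.

### 2.3 Sensitivity to Disagreement

The output of a scheme is a linear estimator $\hat w=\sum_iA_iy_i$. For a direction $v\in\mathbb R^d$, define

$$z_i=A_i^\top v,\qquad g_i=X_i^\top z_i,\qquad g_j^e=\sum_{i\in\mathcal N_j}g_i .$$

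These vectors measure how $v^\top\hat w$ responds to a change in the labels of device $i$, in the true model at device $i$, and in the true model at edge $j$. By (1),

$$v^\top C(\hat w)v=\Big\|v-\sum_jg_j^e\Big\|^2+\sum_i\sigma_i^2\|z_i\|^2. \tag{2}$$

We call a linear estimator *stable* for the weights and the budget if, for all $v$,

$$\sum_j\frac{\|g_j^e\|^2}{p_j^eK}+\sum_i\frac{\|g_i\|^2}{p_iE_j}+\sum_i\frac{\|z_i\|^2}{p_iS_i}\le3\|v\|^2. \tag{3}$$

We will show that every scheme within the budget is stable. It then suffices to compete with all stable estimators.

## 3 Aster Design

*Aster* takes as input the weights, the noise levels, the budget and an accuracy $0<\epsilon\le1$. It accesses the data only through gradients. Throughout, $\mu=\epsilon/8$ and $\ell=\ln(32/\epsilon)$.

### 3.1 Smoothing Module

For a smoothing level $\rho>0$, put

$$a_j=\frac{\rho}{p_j^eK},\qquad b_i=\frac{\rho}{p_iE_j},\qquad \nu_i=\sigma_i^2+\frac{\rho}{p_iS_i}.$$

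Imagine that the true model is shifted with variance $a_j$ at edge $j$, shifted again with variance $b_i$ at device $i$, and observed with noise variance $\nu_i$. With $\Psi_a(J)=J(I+aJ)^{-1}$, the information matrix and the optimal linear error matrix of this fictitious model are

$$J_\rho=\sum_j\Psi_{a_j}\Big(\sum_{i\in\mathcal N_j}\Psi_{b_i}(H_i/\nu_i)\Big),\qquad P_\rho=(I+J_\rho)^{-1}.$$

The proofs use only these formulas. Define the *error floor* of the instance by

$$\lambda_l^*=\sup_{\rho>0}\{\lambda_l(P_\rho)-3\rho\},\qquad l=1,\dots,d .$$

It is nonincreasing in $l$ and lies in $[0,1]$. For $J\succeq0$, completing the square gives

$$x^\top\Psi_a(J)x=\min_u\{u^\top Ju+\|x-u\|^2/a\}. \tag{4}$$

Hence $\Psi_a$ is monotone, $\Psi_a(J)\preceq I/a$, and $\Psi_a(cJ)\succeq c\Psi_a(J)$ for $0\le c\le1$.

### 3.2 Messages

We replace each inverse by a polynomial. For $0<a<b$, the scaled Chebyshev polynomial $r$ of degree $n$ satisfies [21]

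$$r(0)=1,\qquad |r|\le1\ \text{on }[0,b],\qquad |r|\le2e^{-2n\sqrt{a/b}}\ \text{on }[a,b]. \tag{5}$$

Given $\kappa\ge1$, take $[a,b]=[1,1+\kappa]$ and $n(\kappa)=\lceil\frac{\ell}{2}\sqrt{1+\kappa}\rceil\le\ell\sqrt\kappa$. Then $|r|\le\mu/2$ on $[a,b]$. The polynomial $q[\kappa](t)=\frac{1-r(1+t)}{(1+t)(1+\mu/2)}$ has degree $n(\kappa)-1$ and satisfies

$$1-\mu\le(1+t)\,q[\kappa](t)\le1\qquad(0\le t\le\kappa). \tag{6}$$

Devices, edges and the cloud use $q_i=q[S_i/E_j]$, $q_j^e=q[E_j/K]$ and $q^c=q[48K/\epsilon]$, respectively.

**Device.** On receiving $x$, device $i$ returns $h_i-J_ix$, where

$$J_i=q_i(b_iH_i/\nu_i)\,H_i/\nu_i,\qquad h_i=q_i(b_iH_i/\nu_i)\,X_i^\top y_i/\nu_i .$$

This takes one gradient at $x$ and $n(S_i/E_j)-1$ products with $H_i$. Such a product is a gradient with the labels set to zero, and we count each as one gradient pass.

**Edge.** Let $\bar J_j=\sum_{i\in\mathcal N_j}J_i$. On receiving $x$, edge $j$ returns $h_j^e-J_j^ex$, where

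$$J_j^e=q_j^e(a_j\bar J_j)\,\bar J_j,\qquad h_j^e=q_j^e(a_j\bar J_j)\sum_{i\in\mathcal N_j}h_i .$$

This takes $n(E_j/K)$ edge rounds. The first sums the device replies at $x$. Each later one computes a product with $\bar J_j$, by asking the devices to set their labels to zero.

**Cloud.** Let $J=\sum_jJ_j^e$ and $h=\sum_jh_j^e$. In the same way, one cloud round yields either $h-Jx$ or $Jx$. No matrix is ever formed.

### 3.3 Workflows

> **Algorithm 1** *Aster*'s Training Process
>
> 1. Set $\hat w_0=0$.
> 2. **for** stage $m=1,2,\dots$ **do**
> 3. &emsp;Set $\rho=2^{-m}/12$, $\theta=2^{2-m}/\epsilon$ and $\tau=\theta/(1+\theta)$.
> 4. &emsp;Collect $h-J\hat w_{m-1}$ at smoothing level $\rho$.
> 5. &emsp;Set $\hat w_m=\hat w_{m-1}+\tau q^c(\tau J)\,(h-J\hat w_{m-1}-\hat w_{m-1})$.
> 6. **end for**

**Step 1.** The cloud halves the smoothing level (Line 3).

**Step 2.** It collects the residual of the current model (Line 4).

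**Step 3.** It takes an approximate proximal step of size $\theta$ on the smoothed ridge problem (Line 5). Since $\theta/\rho$ is constant, all stages cost the same.

The *one-stage version* sets $\rho=\epsilon/6$ and outputs $\hat w^\circ=q^c(J)h$.

### 3.4 Performance Analysis of Aster

**Assumption 1.** The data follow (1) with the stated moments, and the $\sigma_i$ are known.

**Assumption 2.** We have $\|X_i\|\le1$ and $1\le K\le E_j\le S_i$. Schemes use step sizes in $[0,1]$, with full gradients or independent unbiased mini-batch gradients.

The ordering of the budgets can always be arranged by raising them.

**Theorem 1.** *Under Assumptions 1 and 2, let $C$ be the error matrix of any scheme within the budget, or of any stable linear estimator. On every design:*

*(i) $\lambda_l(C)\ge\lambda_l^*$ for every $l$.*

*(ii) For all $m\ge1$ and $k\le d$,*

$$\|C(\hat w_m)\|_{(k)}\le(1+\epsilon)\sum_{l\le k}\lambda_l^*+k2^{-m}\le(1+\epsilon)\|C\|_{(k)}+k2^{-m}.$$

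*In particular, $\mathbb E\|\hat w_m-w\|^2\le(1+\epsilon)\operatorname{tr}C+2^{-m}d$.*

*(iii) $C(\hat w^\circ)\preceq C+\epsilon I$. Hence $\mathbb E\|\hat w^\circ-w\|_\Sigma^2\le\operatorname{tr}(\Sigma C)+\epsilon\operatorname{tr}\Sigma$ for every $\Sigma\succeq0$.*

*(iv) Each stage, and the one-stage version, uses at most $7\ell\sqrt{K/\epsilon}$ cloud rounds, $7\ell^2\sqrt{E_j/\epsilon}$ rounds at edge $j$, and $7\ell^3\sqrt{S_i/\epsilon}$ gradient passes at device $i$.*

**Proof.** Parts 1 and 2 bound the competitors from below. Parts 3 to 5 analyze *Aster*.

**Part 1: Every scheme is stable.** The updates are affine. So, given the data, the mean output of a mini-batch scheme is the output of its full-batch version, and sampling can only increase $C$. We may therefore assume full gradients.

Fix a cloud round $k$ and drop its index from $\gamma_1,\gamma_2,\eta$. Put

$$D_i=I-\eta_iH_i,\qquad U_j=\sum_{i\in\mathcal N_j}\frac{p_i}{p_j^e}D_i^{\gamma_1^i},\qquad W_k=\sum_jp_j^eU_j^{\gamma_2^j}.$$

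All of these are symmetric with spectrum in $[0,1]$. Start from $v_k=v$ at the last round and define $v_{k-1}=W_kv_k$. Put $v_{kj\alpha}=U_j^\alpha v_k$. Unrolling the recursion gives

$$z_i=p_i\sum_k\sum_{\alpha<\gamma_2^j}\sum_{\beta<\gamma_1^i}\eta_iX_iD_i^\beta v_{kj\alpha}.$$

Summing the geometric series in $\beta$, and then in $\alpha$, gives

$$g_i=p_i\sum_k\sum_{\alpha<\gamma_2^j}(I-D_i^{\gamma_1^i})v_{kj\alpha},\qquad g_j^e=p_j^e\sum_k(I-U_j^{\gamma_2^j})v_k .$$

For $0\preceq T\preceq I$ we use $T^2\preceq T$, $(I-T)^2\preceq I-T$, and $\sum_{\alpha<\gamma}T^{2\alpha}(I-T)\preceq I-T^\gamma$. The first of these yields

$$\Delta:=\sum_kv_k^\top(I-W_k)v_k\le\sum_k(\|v_k\|^2-\|v_{k-1}\|^2)\le\|v\|^2 .$$

The third yields

$$\Delta':=\sum_{i,k,\alpha}p_i\,v_{kj\alpha}^\top(I-D_i^{\gamma_1^i})v_{kj\alpha}=\sum_{j,k,\alpha}p_j^e\,v_k^\top U_j^{2\alpha}(I-U_j)v_k\le\Delta .$$

The sums defining $g_j^e$, $g_i$ and $z_i$ have at most $K$, $E_j$ and $S_i$ terms. Cauchy–Schwarz and $\eta_i\le1$ give

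$$\sum_j\frac{\|g_j^e\|^2}{p_j^eK}\le\sum_{j,k}p_j^e\|(I-U_j^{\gamma_2^j})v_k\|^2\le\Delta,$$

$$\sum_i\frac{\|g_i\|^2}{p_iE_j}\le\sum_{i,k,\alpha}p_i\|(I-D_i^{\gamma_1^i})v_{kj\alpha}\|^2\le\Delta',$$

$$\sum_i\frac{\|z_i\|^2}{p_iS_i}\le\sum_{i,k,\alpha,\beta}p_i\,v_{kj\alpha}^\top D_i^{2\beta}(I-D_i)v_{kj\alpha}\le\Delta' .$$

Adding these proves (3).

**Part 2: Stable estimators lie above the floor.** Fix $v$ and $\rho$, and let $x=P_\rho v$. By (4), there are vectors $x_j^e$ and $x_i$ with

$$x^\top J_\rho x=\sum_j\frac{\|x-x_j^e\|^2}{a_j}+\sum_i\frac{\|x_j^e-x_i\|^2}{b_i}+\sum_i\frac{\|X_ix_i\|^2}{\nu_i}.$$

The definitions of $g_i$ and $g_j^e$ give the identity

$$\langle v,x\rangle=\Big\langle v-\sum_jg_j^e,x\Big\rangle+\sum_j\langle g_j^e,x-x_j^e\rangle+\sum_i\langle g_i,x_j^e-x_i\rangle+\sum_i\langle z_i,X_ix_i\rangle .$$

Apply $2\langle u,u'\rangle\le t\|u\|^2+\|u'\|^2/t$ to the four kinds of terms, with $t=1,a_j,b_i,\nu_i$. This gives

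$$2\langle v,x\rangle-x^\top(I+J_\rho)x\le\Big\|v-\sum_jg_j^e\Big\|^2+\sum_ja_j\|g_j^e\|^2+\sum_ib_i\|g_i\|^2+\sum_i\nu_i\|z_i\|^2 .$$

The left side is $v^\top P_\rho v$. By (2) and (3), the right side is at most $v^\top Cv+3\rho\|v\|^2$. Thus

$$P_\rho\preceq C+3\rho I\qquad\text{for all }\rho>0, \tag{7}$$

and monotonicity of eigenvalues proves (i).

**Part 3: The messages are accurate.** Since $\|b_iH_i/\nu_i\|\le S_i/E_j$, (6) applies at the devices and gives

$$(1-\mu)\Psi_{b_i}(H_i/\nu_i)\preceq J_i\preceq\Psi_{b_i}(H_i/\nu_i)\preceq I/b_i .$$

Therefore $\|a_j\bar J_j\|\le a_j\sum_{i\in\mathcal N_j}1/b_i=E_j/K$. So (6) applies at the edges, and $(1-\mu)\Psi_{a_j}(\bar J_j)\preceq J_j^e\preceq I/a_j$. Put $P=(I+J)^{-1}$. The properties following (4) give $J\succeq(1-\mu)^2J_\rho$, so

$$\|J\|\le K/\rho,\qquad P\preceq(1-\mu)^{-2}P_\rho. \tag{8}$$

By (1), $h_i=J_iw+\zeta_i$, where $\zeta_i$ is linear in $\xi_i$. Since $\sigma_i^2\le\nu_i$ and $0\le q_i\le1$ on the relevant spectrum, $\operatorname{Cov}(\zeta_i)\preceq J_i$. The $\zeta_i$ are uncorrelated, so the noise in $h_j^e$ has covariance at most $q_j^e(a_j\bar J_j)^2\bar J_j\preceq J_j^e$. Summing over edges,

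$$h=Jw+\zeta,\qquad\operatorname{Cov}(\zeta)\preceq J, \tag{9}$$

with $\zeta$ uncorrelated with $w$. In particular, $Ph-w=P(\zeta-w)$, so $C(Ph)\preceq P$.

**Part 4: Annealing.** Consider stage $m$, where $2\mu\theta=2^{-m}$ and $\rho=\mu\theta/6$. Put $Q=\tau q^c(\tau J)$, $G=Q(I+J)$ and $B=I-G$. All three are functions of $P$.

By (8), $\|\tau J\|\le\theta K/\rho=48K/\epsilon$. Also $\tau(I+\tau J)^{-1}=\theta P(P+\theta I)^{-1}$. Hence (6) gives $G\succeq0$ and

$$Q\preceq\theta P(P+\theta I)^{-1},\qquad0\preceq B\preceq(P+\mu\theta I)(P+\theta I)^{-1}. \tag{10}$$

Line 5 reads $\hat w_m=B\hat w_{m-1}+G\,Ph$.

To a linear estimator $\sum_iA_iy_i$ associate the matrix $Z=[\sum_iA_iX_i-I,\ \sigma_1A_1,\ \sigma_2A_2,\dots]$. Its error matrix is $ZZ^\top$. Let $Z_m$ belong to $\hat w_m$ and $Z'$ to $Ph$. Then $Z_m=BZ_{m-1}+GZ'$.

Since $B,G\succeq0$ and $B+G=I$, convexity in their common eigenbasis gives $\|Bx+Gy\|^2\le x^\top Bx+y^\top Gy$. Thus

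$$Z_m^\top Z_m\preceq Z_{m-1}^\top BZ_{m-1}+Z'^\top GZ' .$$

We use two standard facts [22]. The norm $\|\cdot\|_{(k)}$ is monotone and subadditive on positive semidefinite matrices. Singular values satisfy Horn's inequality $\sum_{l\le k}s_l(YZ)^2\le\sum_{l\le k}s_l(Y)^2s_l(Z)^2$. Together with $G^{1/2}C(Ph)G^{1/2}\preceq GP=Q$, they give

$$\|C(\hat w_m)\|_{(k)}\le\sum_{l\le k}\lambda_l(B)\,\lambda_l(C(\hat w_{m-1}))+\sum_{l\le k}\lambda_l(Q). \tag{11}$$

Let $\bar\lambda_l=(1-\mu)^{-2}\lambda_l^*$ and $c_l^{(m)}=(1+4\mu)\bar\lambda_l+2^{-m}$. We claim that $\|C(\hat w_m)\|_{(k)}\le\sum_{l\le k}c_l^{(m)}$ for all $k$. This holds for $m=0$, because $C(\hat w_0)=I$.

For the induction step, (8) and the definition of $\lambda_l^*$ give

$$\lambda_l(P)\le(1-\mu)^{-2}(\lambda_l^*+3\rho)\le\pi_l:=\bar\lambda_l+\mu\theta .$$

Both upper bounds in (10) are increasing functions of $P$. Therefore

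$$\lambda_l(Q)\le\frac{\theta\pi_l}{\pi_l+\theta},\qquad\lambda_l(B)\le\frac{\pi_l+\mu\theta}{\pi_l+\theta}.$$

The numbers $\lambda_l(B)$ are nonnegative and nonincreasing. By summation by parts, the induction hypothesis lets us replace $\lambda_l(C(\hat w_{m-1}))$ by $c_l^{(m-1)}$ in (11). So the right side of (11) is at most

$$\sum_{l\le k}\frac{\theta\pi_l+(\pi_l+\mu\theta)c_l^{(m-1)}}{\pi_l+\theta}.$$

Here $c_l^{(m)}=(1+4\mu)\bar\lambda_l+2\mu\theta$ and $c_l^{(m-1)}=(1+4\mu)\bar\lambda_l+4\mu\theta$. Expanding,

$$(\pi_l+\theta)c_l^{(m)}-\theta\pi_l-(\pi_l+\mu\theta)c_l^{(m-1)}=\mu(1-4\mu)\bar\lambda_l\theta+\mu(1-6\mu)\theta^2\ge0 .$$

This proves the claim. Since $(1+\epsilon/2)(1-\epsilon/8)^{-2}\le1+\epsilon$, statement (ii) follows.

**Part 5: The one-stage version and the cost.** Now $\rho=\epsilon/6$, so $\|J\|\le6K/\epsilon$. By (9),

$$C(\hat w^\circ)\preceq(I-q^c(J)J)^2+q^c(J)^2J .$$

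For an eigenvalue $t$ of $J$, put $r=1-(1+t)q^c(t)\in[0,\mu]$. The corresponding eigenvalue of the right side is $(1+r^2t)/(1+t)\le(1+t)^{-1}+\mu^2$. Using (8), $P_\rho\preceq I$, $(1-\mu)^{-2}\le1+3\mu$ and (7), we obtain

$$C(\hat w^\circ)\preceq P_\rho+(3\mu+\mu^2)I\preceq C+(3\rho+3\mu+\mu^2)I\preceq C+\epsilon I .$$

This is (iii). A stage has $n(48K/\epsilon)\le7\ell\sqrt{K/\epsilon}$ cloud rounds. Each contains at most $\ell\sqrt{E_j/K}$ edge rounds, and each of those contains at most $\ell\sqrt{S_i/E_j}$ passes. Multiplying proves (iv). ∎

Exact noise levels are not essential. If *Aster* is given $\bar\sigma_i^2\in[\sigma_i^2,c\sigma_i^2]$, then by (2) its comparisons in (ii) and (iii) hold with $cC$ in place of $C$.

## 4 Evaluation

Our evaluation is analytical. We consider deadlines, feedback policies, protocols other than frequency schemes, and lower bounds.

### 4.1 Comparison under a Threshold Time

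Let a full-gradient step under edge $j$ take time $t_j$, an aggregation at that edge take $t_j^e$, and a cloud aggregation take $t^c$. With positive per-edge frequencies, a cloud round lasts $t^c+\max_j\gamma_2^j(t_j^e+\gamma_1^jt_j)$. The shortest possible round lasts $T_1=t^c+\max_j(t_j^e+t_j)$.

Every such scheme that finishes by time $T\ge T_1$ is within the budget

$$K=T/T_1,\qquad E_j=T/(t_j^e+t_j),\qquad S_i=T/t_j .$$

Each of $t^c\sqrt K$, $t_j^e\sqrt{E_j}$ and $t_j\sqrt{S_i}$ is at most $\sqrt{TT_1}$. Hence $m$ stages of *Aster* take time at most

$$21\,m\,\ell^3\sqrt{TT_1/\epsilon}.$$

Up to the accuracy factors, this is the geometric mean of the deadline and the shortest round. The gradient passes of each device, and thus its computing energy, follow the same square-root law. These bounds give a saving once the budget is large compared with the accuracy factors.

### 4.2 Comparison with Feedback Policies

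A learned policy selects a scheme $\hat s$ that depends on what it observes. We allow $\hat s$ to be any random element of a finite set $\mathcal S$. It may depend on the labels, on the test set and even on $w$. Write $w_s$ for the output of scheme $s$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $(w,\xi_1,\xi_2,\dots)$ jointly Gaussian and $\epsilon\le1/2$. Let $\mathcal S$ be a finite set of full-batch schemes within the budget. For every random $\hat s\in\mathcal S$ and every $\Sigma\succeq0$,*

$$\mathbb E\|\hat w_m-w\|^2\le(1+4\epsilon)\Big(\mathbb E\|w_{\hat s}-w\|^2+\frac{\ln|\mathcal S|}{\epsilon}\Big)+2^{-m}d,$$

$$\mathbb E\|\hat w^\circ-w\|_\Sigma^2\le\mathbb E\|w_{\hat s}-w\|_\Sigma^2+\epsilon\operatorname{tr}\Sigma+2\sqrt{\operatorname{tr}(\Sigma^2)\ln|\mathcal S|}.$$

**Proof.** Put $Y_s=\|w_s-w\|_\Sigma^2$. Suppose that $0\le\kappa_l\le\lambda_l(\Sigma^{1/2}C(w_s)\Sigma^{1/2})$ for all $s$ and $l$. For $t>0$, the Gaussian moment generating function gives, as in [23],

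$$\mathbb Ee^{-tY_s}\le\prod_l(1+2t\kappa_l)^{-1/2}\le\exp\Big(-t\sum_l\kappa_l+t^2\sum_l\kappa_l^2\Big).$$

By Jensen's inequality, $e^{-t\mathbb EY_{\hat s}}\le\sum_s\mathbb Ee^{-tY_s}$. Optimizing over $t$,

$$\mathbb EY_{\hat s}\ge\sum_l\kappa_l-2\sqrt{\ln|\mathcal S|\sum_l\kappa_l^2}. \tag{12}$$

For the first claim, take $\Sigma=I$ and $\kappa_l=\lambda_l^*\le1$. With $V=\sum_l\lambda_l^*$, (12) gives $\mathbb EY_{\hat s}\ge(1-\epsilon)V-\ln|\mathcal S|/\epsilon$. Combine this with Theorem 1(ii) and $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$.

For the second, let $\kappa_l$ be the positive part of $\lambda_l(\Sigma^{1/2}(C(\hat w^\circ)-\epsilon I)\Sigma^{1/2})$. These numbers are admissible by Theorem 1(iii). The same statement for the idle scheme gives $\kappa_l\le\lambda_l(\Sigma)$. Finally, $\sum_l\kappa_l\ge\operatorname{tr}(\Sigma C(\hat w^\circ))-\epsilon\operatorname{tr}\Sigma$, and (12) applies. ∎

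With fixed step sizes and per-edge frequencies at most $\Gamma$, we have $\ln|\mathcal S|\le2MK\ln(\Gamma+1)$. For $M=5$, $K=100$ and $\Gamma=20$, this is about $3045$, to be compared with the initial error $d$.

Some extra term is unavoidable. Take one device with $d=1$, $X=1$ and $\sigma=1$. A policy that sees $w$ and chooses between the outputs $0$ and $y$ has error $1-2/\pi$. Every estimator based on the data alone has error at least $1/2$.

### 4.3 Comparison with All Safe Linear Protocols

A *linear protocol* outputs $\sum_i\Phi_i(H_1,H_2,\dots)X_i^\top y_i$, where the $\Phi_i$ are fixed real polynomials in noncommuting variables. It has *depth* $(K,E,S)$ if every monomial of every $\Phi_iH_i$:

- can be cut into at most $K$ blocks, each involving one edge;
- can be cut into at most $E$ blocks, each involving one device;
- has at most $S$ factors.

This covers any procedure built from gradients and fixed linear combinations whose dependency chains contain at most $K$ cloud rounds, $E$ edge rounds and $S$ gradient passes.

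On noiseless labels the output is $Fw$, where $F=\sum_i\Phi_iH_i$. The protocol is *$\Lambda$-safe* if $\|F\|\le\Lambda$ in every dimension, whenever all $0\preceq H_i\preceq I$. Its coefficients may be tuned to the instance at hand, provided that the result is safe.

Gradient steps combined by any prescribed convex weights keep $\|x-w\|\le\|w\|$ on noiseless labels. So prescribed device selection and asynchronous averaging are 2-safe. Momentum and control variates are covered whenever their parameters keep $F$ bounded. *Aster* is itself 3-safe, by Theorem 1 applied to the idle scheme.

**Theorem 3.** *Let Assumption 1 hold, with $\|X_i\|\le1$, $\Lambda\ge1$ and $1\le K\le E\le S$. Every $\Lambda$-safe linear protocol of depth $(K,E,S)$ satisfies, on every design and for every unit vector $v$,*

$$\sum_j\|g_j^e\|\le2\Lambda K,\qquad\sum_i\|g_i\|\le2\Lambda E,\qquad\sum_i\|z_i\|\le2\Lambda S. \tag{13}$$

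*Consequently, Aster with suitable inputs satisfies Theorem 1(ii) and (iii) against all such protocols at once. Each stage uses at most $14\ell\Lambda K\sqrt{M/\epsilon}$ cloud rounds, $14\ell^2\Lambda E\sqrt{MN_j/\epsilon}$ rounds at edge $j$, and $14\ell^3\Lambda S\sqrt{MN_j/\epsilon}$ passes at each of its devices.*

**Proof.** We use Bernstein's inequality: a real trigonometric polynomial $\varphi$ of degree $n$ satisfies $\sup|\varphi'|\le n\sup|\varphi|$ [24].

**Part 1: Rotating the data.** Add a coordinate $e_0$, on which every $H_i$ vanishes. Choose unit vectors $u_j\in\mathbb R^d$. Let $O_j(t)$ be the rotation in the plane of $e_0$ and $u_j$ with $O_j(t)^\top e_0=e_0\cos t+u_j\sin t$. Put

$$H_i(t)=O_j(t)H_iO_j(t)^\top,\qquad\varphi(t)=v^\top F(H(t))e_0 .$$

Safety gives $|\varphi|\le\Lambda$. Inside a block that involves one edge, the inner rotations cancel. Hence $\varphi$ is a trigonometric polynomial of degree at most $2K$.

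Since $H_i(t)e_0=tH_iu_j+O(t^2)$, we have

$$\varphi'(0)=\sum_iv^\top\Phi_iH_iu_j=\sum_j\langle g_j^e,u_j\rangle .$$

Aligning $u_j$ with $g_j^e$ proves the first bound in (13). Using one rotation per device proves the second.

For the third, choose unit vectors $u_i$ in the label spaces. Put $X_i(t)=[X_i\cos t,\ u_i\sin t]$, whose last column corresponds to $e_0$. Then $\|X_i(t)\|\le1$, and $H_i(t)=X_i(t)^\top X_i(t)$ satisfies $H_i(t)e_0=tX_i^\top u_i+O(t^2)$. Now $\varphi$ has degree at most $2S$, and $\varphi'(0)=\sum_i\langle z_i,u_i\rangle$. Aligning $u_i$ with $z_i$ proves the third bound.

**Part 2: Stability.** Run *Aster* with the weights $p_i=1/(MN_j)$ and the budget

$$K'=4\Lambda^2MK^2,\qquad E_j'=4\Lambda^2MN_jE^2,\qquad S_i'=4\Lambda^2MN_jS^2 .$$

A sum of squared norms is at most the square of the sum of the norms. So by (13), each of the three sums in (3) is at most $\|v\|^2$. The protocol is stable, and Theorem 1 applies. ∎

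### 4.4 Tightness of the Resource Bounds

**Theorem 4.** *Consider noiseless labels and a linear protocol of depth $(\hat K,\hat E,\hat S)$ with error matrix $\hat C$. Each hypothesis below is required in every dimension, on every design with $\|X_i\|\le1$. In (a) and (b), $0<\epsilon\le1/72$, $K$ is an integer, and each edge has one device.*

*(a) Let there be three equally weighted edges, and let $K\ge2\ln(1/\epsilon)$. If $\hat C\preceq C+\epsilon I$ for every scheme within the budget $(K,K,K)$, then*

$$\hat K\ge\frac1{120}\sqrt{\frac{K}{\epsilon\ln(1/\epsilon)}}.$$

*(b) Let $M\ge3$ and $K\ge\ln(4/\epsilon)$. If $\hat C\preceq C+\epsilon I$ for every 2-safe protocol of depth $(K,K,K)$, then*

$$\hat K\ge\frac{K\sqrt{\lfloor M/3\rfloor/\epsilon}}{35\ln(4/\epsilon)}.$$

*(c) Let $n\ge4$ be an integer, let the weights be equal, and suppose that $\|\hat C\|\le2\|C\|+1/8$ for every scheme within the budget. Two single-device edges with budget $(n,n,n)$ force $\hat K\ge\sqrt n/28$. One edge with two devices and budget $(1,n,n)$ forces $\hat E\ge\sqrt n/28$. One device with budget $(1,1,n)$ forces $\hat S\ge\sqrt n/28$.*

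The hypothesis of (c) is the guarantee of Theorem 1(ii) with $k=1$ and $m=3$.

**Proof.** We have $\hat C=(I-F)(I-F)^\top$. Comparison with the output $0$ shows that the protocol is $2.01$-safe in (a) and (b), and $2.46$-safe in (c). So (13) applies to it.

**Part 1: A three-edge design.** For $\phi\in(0,\pi/2)$, define acute angles $\psi$ and $\chi$ by $\sin\psi=6\sqrt\epsilon$ and $\tan\chi=\tan\psi\sin\phi$. Then $\sin\chi\le6\sqrt{2\epsilon}\sin\phi$. Give three edges one row each in $\mathbb R^3$:

$$x_1=e_1,\qquad x_2=e_1\cos\phi+e_2\sin\phi,\qquad x_3=x_2\cos\chi+e_3\sin\chi .$$

The span of $x_1,x_2$ contains $e_2$. The span of $x_1,x_3$ contains $u=e_2\cos\psi+e_3\sin\psi$. On these two planes, the eigenvalues of $H_1+H_2$ and of $H_1+H_3$, respectively, lie in $[1-\cos\phi,2]$.

For (a), choose $1-\cos\phi=\frac{3\ln(1/\epsilon)}{2K}$, so that $\sin\phi\le\sqrt{3\ln(1/\epsilon)/K}$. Let one of the two pairs take one unit step in each round, while the remaining edge is idle. Every unit vector in the plane of that pair then has error at most $e^{-2K(1-\cos\phi)/3}=\epsilon$.

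For (b), choose $\sin(\phi/2)=\frac{\ln(4/\epsilon)}{4K}$, so that $\sin\phi\le\frac{\ln(4/\epsilon)}{2K}$. Take $r$ from (5), of degree $K$, on $[\sin^2(\phi/2),1]$. The protocols $F=I-r((H_1+H_2)/2)$ and $F=I-r((H_1+H_3)/2)$ are 2-safe. Each has error at most $4e^{-4K\sin(\phi/2)}=\epsilon$ in its plane.

In both cases, the hypothesis gives $e_2^\top\hat Ce_2\le2\epsilon$ and $u^\top\hat Cu\le2\epsilon$. Since $e_3=(u-e_2\cos\psi)/\sin\psi$, the triangle inequality gives

$$\sqrt{e_3^\top\hat Ce_3}\le\frac{2\sqrt{2\epsilon}}{6\sqrt\epsilon}<\frac12 .$$

**Part 2: Combining copies.** Place $M'=\lfloor M/3\rfloor$ copies of this design in orthogonal subspaces, on disjoint triples of edges. Remaining edges hold zero data. Part 1 applies to each copy.

Let $v$ be $1/\sqrt{M'}$ times a signed sum of the copies of $e_3$. Averaging over the signs shows that some choice has $v^\top\hat Cv\le1/4$. By (2), $\sum_j\langle v,g_j^e\rangle\ge1/2$.

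Each $g_j^e$ is a multiple of the row of edge $j$, so $\langle v,g_j^e\rangle\le\|g_j^e\|\sin\chi/\sqrt{M'}$. With (13), this yields

$$\hat K\ge\frac{\sqrt{M'}}{4\cdot2.01\,\sin\chi}\ge\frac{\sqrt{M'}}{69\sqrt\epsilon\,\sin\phi}.$$

The two bounds on $\sin\phi$ prove (a) and (b).

**Part 3: The three resources.** For the first two cases of (c), use only $x_1,x_2\in\mathbb R^2$, with $1-\cos\phi=4/n$. Then $n$ rounds of unit steps and averaging give $\|C\|\le(1-2/n)^{2n}\le e^{-4}$. Hence $\|\hat C\|<1/4$. For $v=e_2$, (2) forces $\|g_2\|\ge1/(2\sin\phi)\ge\sqrt{n/32}$.

For the last case, take $d=1$ and $X=\sqrt{2/n}$. Again $\|C\|\le e^{-4}$, and (2) with $v=1$ forces $|z_1|\ge\sqrt{n/8}$. The three bounds in (13), with $\Lambda=2.46$, complete the proof. ∎

The last case shows why ordinary accelerated gradient descent cannot replace *Aster*. A linear protocol with one gradient pass per cloud round needs order $\sqrt S$ cloud rounds, even against schemes with $K=1$.

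Safety cannot be dropped from Theorem 3. On the two-row design, a quadratic polynomial tuned to the two eigenvalues of $H_1+H_2$ is exact. By (13), a $\Lambda$-safe protocol with error below $1/4$ needs order $1/(\Lambda\phi)$ cloud rounds.

## 5 Related Works

Learned control of FL has been used for device selection [5], aggregation frequencies [3] and client-side synchronization [4]. Data-driven algorithm design [6] and meta-optimization [7] give guarantees for tuning, but they learn from repeated runs. *Aster* uses a single run.

The worst-case communication cost of distributed optimization has been studied extensively. Arjevani and Shamir [8] prove round lower bounds for convex objectives. Woodworth *et al.* [9] determine the IID stochastic case up to logarithms. Mishchenko *et al.* [10] accelerate communication through local steps and control variates. Those results concern whole function classes, whereas our benchmark is computed separately on each instance.

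The closest work analyzes local updates on quadratics. Su *et al.* [11] bound the estimation error of FedAvg and FedProx in kernel regression with fixed local parameters. Charles and Konečný [12] and Wang [13] describe the trade-off between bias and conditioning for a fixed local filter. Anyszka *et al.* [14] give instance-dependent rates for extrapolated proximal averaging when the devices share a minimizer. Lecoiu *et al.* [15] optimize local spectral shrinkage for one round of aggregation. In the centralized setting, Ali *et al.* [16] compare the risks of gradient flow and ridge regression on arbitrary designs. To our knowledge, no earlier work matches the best time-varying scheme, or the best safe linear protocol, on every noisy federated instance.

Several ingredients are borrowed. The smoothed objective is a nested Moreau envelope, as used for personalization in [17], and its messages are those of Gaussian belief propagation on a tree. Nesting accelerated solvers to separate their costs follows the idea of gradient sliding [18]. The use of sensitivities as a certificate in (7) is analogous to the effective spectral gap lemma of quantum query complexity [19]. The proof of (13) follows the polynomial method [20].

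## 6 Conclusion

We have bounded what a learned synchronization scheme can achieve on each instance of hierarchical federated linear regression with a shared model, an isotropic prior and known noise levels. *Aster* nearly attains that bound without a search, using about the square root of each resource, and these square roots are necessary for linear protocols. The same argument makes *Aster* competitive with all safe linear protocols. The results do not cover nonlinear models, devices with different true models, or feedback policies that exploit mini-batch randomness. Whether learning a scheme is indispensable in those settings remains open.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] L. Liu, J. Zhang, S. H. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," *IEEE ICC*, 2020.

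[3] T. Qi, Y. Zhan, P. Li, J. Guo, and Y. Xia, "Arena: A learning-based synchronization scheme for hierarchical federated learning – Technical report," arXiv:2308.10298, 2023.

[4] E. Temesgen, A. Ahmed, N. Lechamo, A. Anwar, and M. Gini, "Learning to sync at the edge: Client-side adaptive synchronization for federated learning," arXiv:2610.14268, 2026.

[5] H. Wang, Z. Kaplan, D. Niu, and B. Li, "Optimizing federated learning on non-IID data with reinforcement learning," *IEEE INFOCOM*, 2020.

[6] R. Gupta and T. Roughgarden, "A PAC approach to application-specific algorithm selection," *SIAM J. Comput.*, 2017.

[7] X. Chen and E. Hazan, "Online control for meta-optimization," *NeurIPS*, 2023.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[9] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

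[10] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!" *ICML*, 2022.

[11] L. Su, J. Xu, and P. Yang, "A non-parametric view of FedAvg and FedProx: Beyond stationary points," arXiv:2106.15216, 2021.

[12] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," *AISTATS*, 2021.

[13] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

[14] W. Anyszka, K. Gruntkowska, A. Tyurin, and P. Richtárik, "Tighter performance theory of FedExProx," arXiv:2410.15368, 2024.

[15] R. Lecoiu, D. Mukherjee, and P. Sur, "Self-distillation is optimal among spectral shrinkage estimators," arXiv:2605.17778, 2026.

[16] A. Ali, J. Z. Kolter, and R. J. Tibshirani, "A continuous-time view of early stopping for least squares regression," *AISTATS*, 2019.

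[17] C. T. Dinh, N. H. Tran, and T. D. Nguyen, "Personalized federated learning with Moreau envelopes," *NeurIPS*, 2020.

[18] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[19] T. Lee, R. Mittal, B. Reichardt, R. Špalek, and M. Szegedy, "Quantum query complexity of state conversion," *IEEE FOCS*, 2011.

[20] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, "Quantum lower bounds by polynomials," *J. ACM*, 2001.

[21] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[22] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[23] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[24] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
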